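# Optimal Multiway Search Trees Are as Hard as Minimum-Weight Cliques

Claude

*Autonomous unpublished manuscript*

Key words and phrases: Dynamic programming, minimum-weight clique, (min,+) product, multiway search tree, quadrangle inequality.

## ABSTRACT

An optimal binary search tree on $n$ keys can be found in $O(n^2)$ steps, and Yao's quadrangle inequality explains why. The explanation fails when a node may have $t\ge3$ children and both the keys and the gaps between them carry weights. In this paper we show that, for every fixed $t\ge3$, such trees can encode the minimum-weight clique problem. For polynomially bounded integer weights, an $O(n^\alpha)$ algorithm for the trees would give the minimum weight of a $3k$-clique in an $N$-vertex graph in time $O(N^{\alpha(k+2)})$. A near-quadratic algorithm is therefore impossible unless the clique problem can be solved in time $N^{2k+o(k)}$. Two further results need no hypothesis. For infinitely many $n$, every (min,+) circuit for the optimal cost has $\Omega(n^3/\log^3n)$ gates. Also, if the increment function of Yao's multiway recurrence is only required to be monotone and to satisfy the quadrangle inequality, then computing its table has exactly the exponent of (min,+) matrix multiplication.

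## 1. INTRODUCTION.

Knuth [12] computed optimal binary search trees in time $O(n^2)$ by showing that the best root of an interval moves monotonically with the ends of the interval. Yao [17] traced this to a quadrangle inequality. She extended the speed-up to $t$-way trees under an additional triangle inequality, which holds when unsuccessful searches have weight zero. She also observed that monotonicity fails for general weights, and left that case for further study.

Gotlieb and Wood [9] found the same failure, which affects an earlier quadratic algorithm of Itai [10]; see the survey [6]. The dynamic programs of Gotlieb [8] and of Vaishnavi, Kriegel and Wood [15] are cubic in $n$, and the latter authors asked whether theirs are optimal. The only general improvement known to us is Valiant's method [16][18], which runs at the speed of (min,+) matrix multiplication. It has remained possible that some weaker monotonicity property would restore a quadratic bound.

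We show that this would have drastic consequences. For every fixed $t\ge3$, a $t$-way search tree can simulate a small machine with a register and a stack. Consequently the minimum weight of a $3k$-clique on $N$ vertices can be read from the optimal cost of a tree with $O(N^{k+2})$ keys. A near-quadratic algorithm for the trees would solve the clique problem in time $N^{2k+o(k)}$. By comparison, the recent algorithm of Alman and Vassilevska Williams [3], the first to beat exhaustive search by a polynomial factor, takes about $N^{2.998k}$ steps.

The construction also gives a nearly cubic lower bound for circuits that use only min and $+$. Finally, it shows that replacing Yao's triangle inequality by monotonicity makes her multiway recurrence exactly as hard, in exponent, as the general (min,+) product. We know of no earlier superquadratic lower bound for multiway search trees, conditional or otherwise.

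The plan of splitting a clique into three groups comes from Nešetřil and Poljak [14]. Abboud, Backurs and Vassilevska Williams [1] compared the groups by nested matching in a context-free parse, and Bringmann et al. [5] reduced weighted cliques to tree edit distance. Those reductions are free to design a grammar or a pair of labelled trees. Here we may choose only $2n+1$ access frequencies, and our main task is to build a computing device out of them.

## 2. MULTIWAY TREES AND STACK PROGRAMS.

Throughout, $t\ge3$ and $[M]=\{0,\dots,M-1\}$. A *tree* is rooted and ordered, and each internal node has between 2 and $t$ children. The root has level zero. Running times refer to a RAM with words of logarithmic length.

**Example 1.** A $t$-way search tree on $n$ keys has leaves $0,\dots,n$, one for each gap. Key $i$ is stored in the lowest common ancestor of leaves $i-1$ and $i$. Let $d_i$ be one plus the level of that node, and let $\ell_i$ be the level of leaf $i$. Given nonnegative weights, we wish to minimize

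$$\sum_{i=1}^n p_id_i+\sum_{i=0}^n q_i\ell_i. \tag{1}$$

Put $w(i,j)=p_{i+1}+\dots+p_j+q_i+\dots+q_j$. Then (1) is the sum of $w(i,j)$ over the internal nodes, where $i$ and $j$ are the first and last leaves below the node. The optimum is $c(0,n)$, where $c(i,i)=0$ and

$$c(i,j)=w(i,j)+\min_{\substack{2\le r\le t\\ i<k_1<\dots<k_{r-1}\le j}}\big(c(i,k_1-1)+c(k_1,k_2-1)+\dots+c(k_{r-1},j)\big). \tag{2}$$

This $w$ is *monotone* under inclusion of intervals and satisfies the *quadrangle inequality (QI)*

$$w(i,j)+w(i',j')\le w(i',j)+w(i,j')\qquad\text{for } i\le i'\le j\le j'.$$

Yao's $O(n^2\log t)$ algorithm requires in addition the *triangle inequality (TI)*, namely $w(i,j)+w(j,j')\le w(i,j')$ for $i<j<j'$. This fails when $q_j>0$.

We now describe the machine to be simulated. Let $M$ and $B\ge t^2$ be powers of $t$. The machine has a register holding some $x\in[M]$, initially 0, and a stack with entries in $[B]$, initially empty. A *stack program* is a list of $J$ instructions of three kinds.

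- *Guess:* choose any new value for the register.
- *Push:* choose any $b\in[B]$, push it, and pay $f(x,b)$.
- *Pop:* remove the top entry $b$, and pay $f(x,b)$.

Each push and pop has its own table $f$, with entries in $\{0,\dots,W\}$. The stack height $h_j$ after instruction $j$ does not depend on the choices. We require $h_j\ge0$ and $h_J=0$, and write $H=\max h_j$. The last instruction is a guess which must choose 0. A *run* is a sequence of choices, and the *value* of the program is the least total payment of a run.

**Example 2.** Let every $x\in[M]$ have a label $(x^1,\dots,x^L)\in[B]^L$. Given tables of nonnegative integers, we wish to minimize

$$e(x)+\sum_{r=1}^L\big(f_r(y,x^r)+f'_r(z,y^r)+f''_r(z,x^r)\big) \tag{3}$$

over all $M^3$ triples $(x,y,z)$. This is a minimum-weight triangle problem with compactly described edge weights. It is solved by the following program.

1. Guess $x$ and push its label twice, paying $e(x)$ at the first push.
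2. Guess $y$, and pop $L$ entries using the tables $f_L,\dots,f_1$.
3. Push the label of $y$.
4. Guess $z$. Pop $L$ entries using $f'_L,\dots,f'_1$, and then $L$ entries using $f''_L,\dots,f''_1$.
5. Guess 0.

Pushing a symbol other than the prescribed one is charged more than the largest value of (3). Then $J=6L+4$ and $H=2L$, and the cheapest runs correspond to the optimal triples.

**Theorem 1.** For every $t\ge3$ and every stack program, one can construct with $O(n)$ arithmetic operations an instance of Example 1 with

$$n=O(t^2JB^2M)$$

keys and positive integer weights at most $(nB^H(W+1))^{O(1)}$. Its optimal trees correspond one-to-one to the cheapest runs, and the value of the program is obtained from the optimal cost by $O(1)$ further operations. The implied constants are absolute.

The idea is to regard the path from the root to a leaf as a number in base $t$. Its low digits hold the register and its high digits hold the stack. Gap weights let us add to this number, and key weights let us inspect it. The proof occupies Sections 3 and 4, and uses two elementary facts.

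A *form* is an affine function of the $d_i$ and $\ell_i$ with integer coefficients.

**Fact A.** Let $F_1,\dots,F_r$ be integer-valued functions of a tree, bounded by $C$ in absolute value. Let $\Omega\ge2C+2$ and $F=\sum_i\Omega^{r-i}F_i$. Then $F$ is minimized by exactly those trees that minimize $(F_1,\dots,F_r)$ lexicographically, and $F_r$ is the residue of $F$ modulo $\Omega$ of least absolute value. If the $F_i$ are forms whose coefficients are also bounded by $C$, then each coefficient of $F$ has the sign of the first nonzero one among the corresponding coefficients of $F_1,\dots,F_r$.

*Proof.* We have $C<\Omega/2$ and $2C(\Omega^{s-1}+\dots+1)<\Omega^s$ for all $s\ge1$. ∎

Give a node of level $e$ the *length* $t^{-e}$. Consider a left-to-right sequence of nodes, none an ancestor of another. The *position* of a member is the total length of the earlier members. The sequence is *complete* if its total length is 1. Let $v(a)$ be the largest $e$ such that $t^e$ divides $a$.

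**Fact B.** Such a sequence has total length at most 1. If it is complete, then every leaf lies at or below a member, every proper ancestor of a member has $t$ children, and each position is a multiple of the member's length. Conversely, any sequence of lengths with total 1 and this divisibility property determines a unique tree above it. If two consecutive members of a complete sequence are leaves of level $D$, the second at position $at^{-D}$, then the key between them has $d=D-v(a)$.

*Proof.* Assign the interval $[0,1)$ to the root. Cut the interval of each internal node into $t$ equal parts, and give the first parts to its children. The assertions can be read from these nested intervals. For the last one, $at^{-D}$ is interior to an interval of level $e$ exactly when $e<D-v(a)$. ∎

## 3. WEIGHTS WITH MANY OPTIMAL TREES.

A *layout* is a sequence of leaves made up of *plain leaves* and *shifters*. Each of these has a positive integer *rank*. A shifter of rank $D$ and radius $R$ consists of light leaves $\circ$ and heavy leaves $\bullet$ in the pattern

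$$\circ\,(\bullet\,\circ^{t-1})^m,\qquad m=t(2R+1).$$

Its two neighbors are plain leaves of rank $D$, called its *guards*. No leaf guards two shifters. The last leaves of the $m+1$ runs of light leaves are the *markers* $0,\dots,m$.

For $0\le j\le m$, the shifter is in *state* $j$ if its leaves are grouped as

$$[\circ\bullet\circ^{t-2}]^{\,j}\ \ \circ\ \ \big(\bullet\,[\circ^{t-1}]\big)^{m-j}.$$

Here each square bracket lists the children of a node of level $D+1$, and each remaining leaf has level $D+1$. The lone light leaf is marker $j$. There are $2m+1-j$ nodes of level $D+1$ in all. For $|\delta|\le R$ put $j(\delta)=t(R-\delta)+1$. In state $j(\delta)$ these nodes have total length

$$(3R+2+\delta)\,t^{-D}, \tag{4}$$

and we call $\delta$ the *shift*. Each shifter is supplied with a set of *admissible* shifts.

A tree is *canonical* if

- every plain leaf has level equal to its rank;
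- every shifter is in the state of an admissible shift; and
- the plain leaves and the level $D+1$ nodes of the shifters form a complete sequence.

By Fact B, a choice of admissible shifts is realized by a canonical tree if and only if the total length is 1 and the position of every plain leaf is a multiple of its length. (The left guard then aligns its shifter.) The tree is unique.

We shall make all canonical trees optimal at once. Let $\Lambda=5t^{D^*+1}$, where $D^*$ is the largest rank. Give a plain leaf of rank $D$ the weight $\Lambda t^{-D}$. In a shifter of rank $D$, put $\lambda=\Lambda t^{-D-1}$, and give weight $\lambda$ to the heavy leaves and $2\lambda/5$ to the light ones. Let $F_1=\sum q_i\ell_i$ for these weights. The number $\Lambda$ will serve as a Lagrange multiplier for the length constraint in Fact B.

Take an arbitrary tree and a shifter of rank $D$. The *block* of one of its leaves is the ancestor of level $D+1$, or the leaf itself if its level is at most $D+1$. Define

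$$E=\sum_{i\text{ in the shifter}}q_i\ell_i+\Lambda\sum_{\text{blocks }\beta}\text{length}(\beta).$$

**Lemma 3.1.** We have $E\ge E_0$ for a number $E_0$ independent of the tree. Equality holds exactly under the following condition.

(∗) One block is a light leaf of level $D+1$. Every other block is either a heavy leaf of level $D+1$, or an internal node above exactly $t-1$ light leaves of the shifter, such that all the shifter's leaves below it are its children.

*Proof.* Scale so that $\lambda=1$. For a block $\beta$ containing $s$ light leaves of the shifter, define

$$\text{slack}(\beta)=t^{D+1-\text{level}(\beta)}+\sum_i q_i(\ell_i-D-2)-\frac{s}{t-1},$$

where $i$ runs over the shifter's leaves in $\beta$. Then $E$ is a constant plus the total slack. Put

$$\sigma=\frac35-\frac1{t-1}.$$

Since $t\ge3$, we have $0<\sigma<1$. We consider three cases.

*Case A). $\beta$ is a leaf of level $D+1-e$.*

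If $e=0$, the slack is 0 for a heavy leaf and $\sigma$ for a light one. If $e\ge1$, it is at least $t^e-e-1\ge1>\sigma$.

*Case B). $\beta$ is internal and $s\le t-1$.*

The slack is at least $(t-1-s)/(t-1)$. Equality holds exactly when the shifter's leaves in $\beta$ are all children of $\beta$.

*Case C). $\beta$ is internal and $s=t-1+e$ with $e\ge1$.*

Let $\beta$ contain $\eta$ heavy leaves of the shifter. Runs of light leaves have length at most $t-1$, so $\eta\ge e/(t-1)$ and $\eta\ge1$. Thus $\beta$ has more than $t$ leaves, and at most $t-1$ of them are its children. At least $e+\eta$ of the shifter's leaves in $\beta$ therefore have level $D+3$ or more. Writing $y=(e-1)/(t-1)$, we obtain

$$\text{slack}(\beta)-\sigma\ \ge\ \tfrac25(e+\eta)-y-\tfrac35 .$$

Now $e\ge1+2y$, and $2\eta>1+y$ because $\eta>y$ and $\eta\ge1$. Hence the right side is positive.

All slacks are thus nonnegative. The total exceeds $\sigma$ if Case C occurs, or Case A with $e\ge1$. Suppose neither does. If some block is a light leaf, the total is at least $\sigma$, with equality exactly under (∗). Otherwise all $1+m(t-1)$ light leaves lie in blocks of Case B. The numbers $t-1-s$ for these blocks then have a sum congruent to $-1$ modulo $t-1$. So the total slack is at least $(t-2)/(t-1)>\sigma$. ∎

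Call a tree *tight* if its plain leaves have level equal to their rank, every shifter satisfies (∗), and the plain leaves and blocks form a complete sequence. Canonical trees are tight.

**Lemma 3.2.** The form $F_1$ has a lower bound which is attained exactly by the tight trees.

*Proof.* Call a block *shared* if it contains a leaf outside its shifter. A shared block contains a guard of that shifter, and the guard has level at least $D+2$. Distinct shared blocks give distinct guards in this way.

The plain leaves and unshared blocks have disjoint sets of leaves, so their total length is at most 1. Therefore

$$F_1+\Lambda\ \ge\sum_{\text{plain }i}\big(q_i\ell_i+\Lambda t^{-\ell_i}\big)+\sum_{\text{shifters}}E-\sum_{\text{shared blocks}}\lambda, \tag{5}$$

where each $\lambda$ is that of the block's shifter.

For a plain leaf of rank $D$ and level $D+e$, the term in the first sum exceeds its value at $e=0$ by $\Lambda t^{-D}(e+t^{-e}-1)$. This is positive for every integer $e\ne0$, and is greater than $\Lambda t^{-D-1}$ for $e\ge2$. So each shared block is more than paid for by its guard. Lemma 3.1 now bounds the right side of (5) below by a constant. Equality throughout holds exactly for tight trees. ∎

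**Lemma 3.3.** There are forms $F_2$ and $F_3$ with the following properties.

(a) $F_2$ is constant on tight trees, and every $d_i$ has a positive coefficient in it.

(b) $F_3$ involves only the $\ell_i$. It is nonnegative on tight trees, and vanishes on exactly those that are canonical.

*Proof.* In a tight tree, the lone light leaf of a shifter is preceded by a multiple of $t-1$ of the shifter's light leaves. Hence it is a marker, say marker $j$. The other light leaves form $m$ consecutive groups of $t-1$, and the first $j$ groups each enclose a heavy leaf. So the first $j$ heavy leaves have level $D+2$. The others have level $D+1$ or $D+2$.

(a) Let $\nu$ be the number of internal nodes. Every internal node has one more leaf than key in its subtree, so $\sum\ell_i-\sum d_i=\nu$. In a tight tree all internal nodes have $t$ children, except the internal blocks without a heavy child, which have $t-1$. In each shifter, the number of these equals the number of heavy leaves of level $D+1$. Counting keys gives

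$$n=(t-1)\nu-\sum_{\text{heavy }i}(D+2-\ell_i),$$

where $D$ is the rank of the shifter containing $i$. We may therefore take

$$F_2=(t-1)\Big(\sum d_i-\sum\ell_i\Big)-\sum_{\text{heavy }i}\ell_i .$$

(b) Let $\epsilon_j=0$ if $j=j(\delta)$ for an admissible $\delta$, and $\epsilon_j=1$ otherwise. Let $F_3$ be the sum over all shifters of

$$\sum_{\text{heavy }i}(\ell_i-D-1)+\sum_{j=0}^m(\epsilon_j-j)(D+2-\ell_{\text{marker }j}).$$

If marker $j$ is the lone light leaf, this expression is the number of heavy leaves of level $D+2$, minus $j$, plus $\epsilon_j$. It is nonnegative, and is zero exactly when the shifter is in state $j$ and $\epsilon_j=0$. ∎

Thus, provided a canonical tree exists, the canonical trees are precisely the lexicographic minimizers of $(F_1,F_2,F_3)$, and also of $(F_1,F_3)$. On canonical trees, *any* integer function $\varphi$ of one shift is given by a form:

$$\sum_{\delta\text{ admissible}}\varphi(\delta)\,(D+2-\ell_{\text{marker }j(\delta)}). \tag{6}$$

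In particular, $\varphi$ need not be convex.

We also need to inspect positions. Let $\Gamma=BM$. A *reader* of rank $D$ is a run of $\Gamma+1$ plain leaves of rank $D$. Number the keys between them $0,\dots,\Gamma-1$, and write $d(i)$ for the $d$-value of its key $i$. In a canonical tree $d(i)=D-v(a+i)$, where $at^{-D}$ is the position of the reader's second leaf. We say that the reader *shows* $x\in[M]$ if

$$a+M-1\equiv x\pmod\Gamma .$$

**Lemma 3.4.** On canonical trees the following hold for each reader.

(a) Some form is nonnegative, and vanishes exactly when the reader shows an element of $[M]$.

(b) For every $\psi:[M]\to\mathbb Z$, some form equals $\psi(x)$ whenever the reader shows $x$.

*Proof.* Write $M=t^g$ and $\Gamma=t^\gamma$, so that $\gamma\ge g+2$. Let $i^*$ be the unique $i\in[M]$ for which $M$ divides $a+i$. The reader shows some $x$ exactly when $\Gamma$ divides $a+i^*$, and then $x=M-1-i^*$.

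(a) Put $\bar v=\min(v,\gamma)$. The sum of $\bar v(a+i)$ over $i\in[\Gamma]$ does not depend on $a$. Neither does the sum over $i\in[M]\setminus\{i^*\}$, since these terms depend only on the nonzero residues modulo $M$. Hence, for a constant $C_0$,

$$\sum_{i=M}^{\Gamma-1}(D-d(i))\ \ge\ \sum_{i=M}^{\Gamma-1}\bar v(a+i)=C_0+\gamma-\bar v(a+i^*)\ \ge\ C_0 .$$

The second inequality is an equality exactly when $\Gamma$ divides $a+i^*$. In that case the first is an equality too. The required form is the left side minus $C_0$.

(b) Take

$$\sum_{i\in[M]}\psi(M-1-i)\,\big(d(i+M)-d(i+tM)\big).$$

The difference in parentheses is $v(a+i+tM)-v(a+i+M)$. It is zero for $i\ne i^*$. For $i=i^*$ it is $(g+1)-g=1$, provided $\Gamma$ divides $a+i^*$. ∎

## 4. SIMULATING A STACK PROGRAM.

Write $B=t^s$. To stack height $h$ we associate the rank $D_0+sh$ and the unit of length $u_h=t^{-D_0}B^{-h}$, where $D_0$ is chosen below. All shifters have radius $R=B\Gamma$. A position or length is *nominal* if it is computed with every shift equal to zero.

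The layout has one section for each instruction $j$. Let $\hat h_j=\max(h_{j-1},h_j)$. Section $j$ consists of the following, in order.

1. A shifter with its two guards, of the rank for height $\hat h_j$.
2. Fewer than $B$ plain leaves of that rank, bringing the nominal position to a multiple of $u_{h_j}$.
3. Fewer than $\Gamma$ plain leaves of the rank for height $h_j$.
4. A reader of the rank for height $h_j$.

The number of leaves in item 3 is chosen so that the reader nominally shows 0. None of these numbers depends on $D_0$. Choose the least $D_0\ge1$ for which the total nominal length is at most 1, and append plain leaves of rank $D_0$ to make it exactly 1.

Each section has $O(t^2R)$ leaves and nominal length $O(R)u_0$. So $O(tJR)$ leaves are appended, and $n=O(t^2JB^2M)$.

The admissible shifts are

$$\begin{aligned}
&\text{for a guess:}&&\text{all }\delta\text{ with }|\delta|<M;\\
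&\text{for a push:}&&\delta=b\Gamma-(B-1)\xi;\\
&\text{for a pop:}&&\delta=-b\Gamma+(B-1)\xi,
\end{aligned} \tag{7}$$

where $b\in[B]$ and $\xi\in[M]$. In the last two cases $\delta$ determines $b$ and $\xi$, because $(B-1)(M-1)<\Gamma$. One should think of $\xi$ as the shifter's claim about the register.

Given shifts $\delta_1,\dots,\delta_J$, let

$$z_j=\sum_{i\le j}\delta_iu_{\hat h_i}.$$

By (4), this is the displacement from nominal of everything between the $j$th shifter and the next. In a canonical tree $z_j$ is a multiple of $u_{h_j}$, and reader $j$ shows $x$ exactly when $z_j/u_{h_j}\equiv x\pmod\Gamma$.

**Lemma 4.1.** Every run gives a canonical tree in which reader $j$ shows the register after instruction $j$.

*Proof.* Let $x_j$ be that register value. Let $X_j$ be the stack, read as a base $B$ integer whose lowest digit is the top entry. At a guess take $\delta_j=x_j-x_{j-1}$. At a push or pop, take $b$ to be the symbol moved and $\xi$ to be the register. We claim that

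$$z_j=(X_j\Gamma+x_j)\,u_{h_j}. \tag{8}$$

This is clearly preserved by a guess. For a push it follows from

$$B(X\Gamma+x)+b\Gamma-(B-1)x=(BX+b)\Gamma+x,$$

and for a pop from the same identity read backwards. By (8), every plain leaf lies at a multiple of its length. Also $z_J=0$, so the total length is 1. ∎

Let $F_4$ be the sum of the forms of Lemma 3.4(a) over all readers.

**Lemma 4.2.** There is a form $F_5$ which is nonnegative on the canonical trees with $F_4=0$, and vanishes on exactly those given by runs.

*Proof.* In such a tree we can define integers $X_j$ and $x_j\in[M]$ by (8), with $X_0=x_0=0$. At a guess,

$$(X_j-X_{j-1})\Gamma=x_{j-1}+\delta_j-x_j.$$

The right side has absolute value less than $2M\le\Gamma$, so $X_j=X_{j-1}$.

At a push, write $(X,x)$ for $(X_{j-1},x_{j-1})$ and $(X',x')$ for $(X_j,x_j)$. At a pop, interchange the two. In both cases (7) gives

$$(X'-BX-b)\Gamma=Bx-(B-1)\xi-x'.$$

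The right side has absolute value at most $B(M-1)<\Gamma$. Hence

$$X'=BX+b,\qquad x'=Bx-(B-1)\xi. \tag{9}$$

The first equation says that the $X_j$ behave as a stack. In particular, the $b$ of a pop is the top entry. The second equation gives

$$x'^2+(B-1)\xi^2-Bx^2=B(B-1)(x-\xi)^2. \tag{10}$$

(Using squares to force the points of a convex combination to coincide goes back to Behrend [4].) Each term on the left of (10) is a function of one shift or of the value shown by one reader, or is a constant. So the left side is given by a form, by (6) and Lemma 3.4(b).

Let $F_5$ be the sum of these forms over all pushes and pops. By (10) it is nonnegative. It vanishes exactly when $x=\xi$ at every push and pop, and then $x'=x$ by (9). Since the total length is 1, we also have $z_J=0$ and hence $x_J=0$. These are precisely the conditions for the shifts to come from a run. ∎

*Proof of Theorem 1.* By (6) there is a form $F_6$ which, on canonical trees, is the sum of the payments $f(\xi,b)$ over all pushes and pops. Combine $F_1,\dots,F_6$ into $F$ as in Fact A, and take the coefficients of $F$ as the weights. The gap weights are positive because of $F_1$, and the key weights because of $F_2$.

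Runs exist, and distinct runs have distinct shifts. By Lemmas 3.2–3.4, 4.1 and 4.2, the lexicographic minimizers of $(F_1,\dots,F_5)$ therefore correspond one-to-one to the runs. On these trees $F_6$ is the total payment. Thus the optimal trees correspond to the cheapest runs. The value of the program is found by adding the constant term of $F$ to the optimal cost and reducing modulo $\Omega$.

The coefficients of $F_1$ are at most $5tB^H$. The other coefficients and constant terms are bounded by a fixed polynomial in $n$ and $W$, and all levels are at most $n$. Since there are only six forms, the weights satisfy the stated bound. Each form can be written down with $O(n)$ operations. ∎

## 5. CLIQUES AND CIRCUITS.

From now on $t\ge3$ is fixed.

**Example 3.** We are given a graph on $N$ vertices with polynomially bounded integer edge weights, and a constant $k$. We wish to find the minimum total weight of a clique on $3k$ vertices.

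**Theorem 2.** Suppose that the optimal cost of a $t$-way search tree can be computed in time $O(n^\alpha)$, $\alpha\ge1$, whenever the weights are polynomially bounded integers. Then Example 3 can be solved in time $O(N^{\alpha(k+2)})$ for every fixed $k$.

*Proof.* Add a constant to make the edge weights nonnegative. Add isolated vertices until their number $B=O(N)$ is a power of $t$ and at least $t^2$. Let $\omega(a,b)$ be the weight of the edge $ab$. If there is no such edge, or if $a=b$, let it be a number larger than the weight of any $3k$-clique.

In Example 2 take $L=k$ and $M=B^k$, and label each $x$ by its base $B$ digits. Thus $x$ is a $k$-tuple of vertices. Put

$$e(x)=\sum_{r<r'}\omega(x^r,x^{r'}),\qquad f_r(y,b)=f'_r(y,b)=f''_r(y,b)=\sum_{r'}\omega(b,y^{r'}).$$

Then add $e(y)$ to $f_1(y,b)$ and to $f'_1(y,b)$. Now (3) is the sum of $\omega$ over all pairs among the $3k$ vertices of $x$, $y$ and $z$. Its minimum is the desired weight, or else reveals that there is no $3k$-clique.

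Theorem 1 produces $n=O(N^{k+2})$ keys. Since $B^H=M^2\le n^2$, the weights are polynomially bounded. ∎

For polynomially bounded integer inputs, let $\tau_t$, $\mu$ and $e_k$ be the infima of the achievable time exponents for Example 1, for the (min,+) product of square matrices, and for Example 3. Let $\kappa=\limsup e_k/k$.

**Corollary.** $\kappa\le\tau_t\le\mu$. In particular, $t$-way search trees have no $n^{2+o(1)}$ algorithm unless $\kappa\le2$.

The first inequality is Theorem 2. The second is the upper bound in Theorem 4 below. The formerly conjectured values $\kappa=\mu=3$ are now known to be wrong [3], and we do not assume them. The best upper bounds known to us are still above $2.99$ for both quantities; see [2] for recent progress on $\mu$.

For a restricted class of algorithms no assumption is needed. A *(min,+) circuit* has the weights and arbitrary real constants as inputs, and gates that compute the minimum or the sum of two earlier values. Evaluating (2) one subtree at a time gives such a circuit with $O(n^3)$ gates.

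**Theorem 3.** For infinitely many $n$, every (min,+) circuit that computes the optimal cost of a $t$-way search tree for all positive real weights has $\Omega(n^3/\log^3n)$ gates.

*Proof.* In Example 2 take $B=t^2$ and $M=B^L$, label each $x$ by its digits, and let all tables in (3) be zero. Theorem 1 gives a positive weight vector $\pi$ on $n=O(M\log M)$ keys. It has exactly $M^3$ optimal trees, one for each triple $(x,y,z)$. Let $V$ be the set of their vectors of marker levels. Such a vector records all the shifts, so $|V|=M^3$. Each coordinate takes at most two consecutive integer values. Hence the integer points of the convex hull of $V$ are its vertices, and these are the elements of $V$.

The sum of two elements of $V$ determines them, up to order. Indeed, it gives the unordered pair of shifts at each instruction. From these we obtain $\{x,x'\}$, $\{y,y'\}$ and $\{z,z'\}$. If $x\ne x'$, the two pops of a digit where they differ tell us which $y$ and which $z$ go with each of them. If $x=x'$ and $y\ne y'$, the same argument pairs $y$ with $z$. The remaining case is trivial. It follows that

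$$V\text{ contains no sumset }U+U'\text{ with }|U|,|U'|\ge2, \tag{11}$$

since $(u_1+u'_1)+(u_2+u'_2)=(u_1+u'_2)+(u_2+u'_1)$.

Now take a circuit. By scaling the inputs to infinity we may replace all constants by zero. Each gate then computes the minimum of a finite set of linear functions, which we identify with their integer coefficient vectors. Inputs give singletons, min gates give unions, and sum gates give sumsets.

At every gate keep only the vectors that are minimal at $\pi$, and project them to the marker coordinates. Call the resulting set $U_g$. Sum gates still give sumsets. A min gate gives either a union or a copy of one input. The circuit is correct in a neighborhood of $\pi$, so comparing directional derivatives at $\pi$ shows that the output set has the same convex hull as $V$. It therefore equals $V$.

We finish with the Sidon set argument of Gashkov and Sergeev [7]; see also Jukna [11]. For each element of $V$, walk down from the output. At the current gate $g$, maintain a representation of the element as $u+u'$, where

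$$u\in U_g,\qquad |U_g|\ge2,\qquad U_g+u'\subseteq V.$$

At a sum gate, move to an input with at least two vectors, and add the other summand of $u$ to $u'$. At a min gate, move to a retained input containing $u$ if that input has at least two vectors, and otherwise stop.

The walk stops at a min gate, with $u$ the only vector of one of its two inputs. By (11), the gate determines $u'$. So each min gate accounts for at most two elements of $V$, and there are at least $M^3/2$ such gates. ∎

## 6. THE GENERAL RECURRENCE.

Now let $w$ in (2) be an arbitrary nonnegative table that is monotone and satisfies *QI*. For $t=2$, these conditions suffice to compute all $c(i,j)$ in time $O(n^2)$ [17]. For larger $t$ we can determine the exponent exactly in terms of $\mu$.

**Theorem 4.** Fix $t\ge3$. Consider the problem of computing all values $c(i,j)$ in (2), given a nonnegative, monotone $w$ that satisfies *QI* and has polynomially bounded integer values. The infimum of its achievable time exponents is $\mu$.

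*Proof.* The upper bound is an instance of Valiant's method [16], in the following form [18]. Suppose each entry $(i,j)$ of a fixed number of triangular tables can be found in constant time from the input and from quantities

$$\min_{i<k\le j}\big(X(i,k-1)+Y(k,j)\big),$$

where $X$ and $Y$ are among the tables. Then all the tables can be filled in time $n^{\mu+o(1)}$. To apply this, let $c_r(i,j)$ be the least cost of covering leaves $i,\dots,j$ by at most $r$ trees, so that $c_1=c$. For $i<j$ and $2\le r\le t-1$,

$$\begin{aligned}
c(i,j)&=w(i,j)+\min_{i<k\le j}\big(c_{t-1}(i,k-1)+c(k,j)\big),\\
c_r(i,j)&=\min\Big(c(i,j),\ \min_{i<k\le j}\big(c_{r-1}(i,k-1)+c(k,j)\big)\Big).
\end{aligned}$$

For the lower bound, let $A$ and $A'$ be matrices indexed by $[M]$, with entries in $\{0,\dots,W\}$. We reduce their (min,+) product to (2) with $n=O(M)$.

Use two shifters of radius $R=2M$, with all shifts admissible. Each has $S=1+t^2(2R+1)$ leaves. Put $\rho=3R+2$. Choose the least $D$ with $t^{D-2}\ge2S$, and put $P=t^{D-1}$. All ranks are $D$. The layout consists of $S$ plain leaves, a shifter, $tP-2S-2\rho$ plain leaves, a shifter, and $S$ plain leaves. Its nominal length is 1.

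For $x,z\in[M]$, consider trees on the leaves $x,\dots,n-z$. These leaves again form a layout. Its canonical trees are those with $\delta_1+\delta_2=x+z$. Write

$$\delta_1=x-y,\qquad\delta_2=y+z.$$

Every $y\in[M]$ occurs, and always $|y|\le2R$. Each child of the root has length $Pt^{-D}$. By (4), the first child covers the leaves $x,\dots,i_0+y$, and the last covers $i_1+y,\dots,n-z$, where

$$i_0=P+S-\rho-1,\qquad i_1=i_0+(t-2)P+1 .$$

These two children have $P+S-\rho-\delta_1$ and $P+S-\rho-\delta_2$ leaves, and both numbers exceed $P+2$. The other children have exactly $P$ leaves. A node of level two or more has at most $P/t+S<P$ leaves.

Define

$$w'(i,j)=\max(0,\ j-i+1-P)^2 .$$

Let $G$ be the sum of $w'$ over the internal nodes, minus the forms (6) for $(S-\rho-\delta_1)^2$ and $(S-\rho-\delta_2)^2$. On canonical trees these forms cancel the contributions of the first and last children. So $G$ has the constant value $w'(x,n-z)$.

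Next let $K=W+1$. For $x,y,z\in[M]$ define

$$w''(x,i_0+y)=A(x,y)-K,\qquad w''(i_1+y,n-z)=A'(y,z)-K,$$

and let $w''=0$ elsewhere. Let $G'$ be the sum of $w''$ over the internal nodes. On a canonical tree, $G'=A(x,y)+A'(y,z)-2K<0$ if $y\in[M]$, and $G'=0$ otherwise.

Apply Fact A to $(F_1,F_3,G,G')$, with the constant terms of the forms omitted. The coefficients do not depend on $x$ or $z$. The combined objective is thus the sum over internal nodes of a single function

$$w(i,j)=(q_i+\dots+q_j)+\Omega\,w'(i,j)+w''(i,j),$$

where $q_i$ is the combined coefficient of $\ell_i$. By Fact A, the residue of $c(x,n-z)$ modulo $\Omega$ of least absolute value is

$$\min_{y\in[M]}\big(A(x,y)+A'(y,z)\big)-2K.$$

It remains to check the conditions on $w$. For a sufficiently large $\Omega$, polynomial in $M$ and $W$, the contribution of $F_1$ makes every $q_i$ exceed $2K$. Then $w$ is nonnegative and monotone.

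It suffices to check *QI* for $i'=i+1$ and $j'=j+1$, as the general case follows by summation. The interval sums satisfy it with equality, and $w'$ satisfies it by convexity. If any of the four values of $w''$ is nonzero, then all four intervals have more than $P$ leaves. In that case $\Omega w'$ satisfies the inequality with a margin of $2\Omega\ge4K$, which absorbs $w''$.

The table $w$ is built in time $O(M^2)$, and $\mu\ge2$. This proves the lower bound. ∎

Thus *TI* cannot be weakened to monotonicity in Yao's multiway theorem unless $\mu=2$.

## 7. CONCLUDING REMARKS.

The step from two children to three enters our construction through Lemma 3.1. For $t\ge3$ a shifter must leave one light leaf alone. That leaf can be placed at any marker, at a price of our choosing, and its place determines the length of the whole shifter. Nodes with fewer than $t$ children are essential here. The importance of such nodes, and of parity, in ternary alphabetic trees was noted by Morgenthaler and Hu [13].

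We should be clear about what has not been proved. For unrestricted algorithms, Theorems 2 and 4 are reductions. They give superquadratic lower bounds only if $\kappa>2$ and $\mu>2$, respectively, and neither inequality is known. Theorem 3 is unconditional, but it does not cover algorithms that branch on comparisons, as Knuth's does.

We close with three observations.

1. In a canonical tree, every node with an internal child has $t$ children. Theorems 1–3 therefore remain true if search trees are required to have this property.

2. The hard instances use both kinds of weights. Positive gap weights are unavoidable, since otherwise Yao's algorithm applies. The key weights are needed for our readers, and we make no claim about search trees in which they are all zero.

3. Theorem 4 is an equivalence, whereas the Corollary only places $\tau_t$ between $\kappa$ and $\mu$. A search tree instance has just $2n+1$ numbers, too few to hold a general $n\times n$ matrix. It would be interesting to know whether $\tau_t=\mu$ nevertheless.

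## REFERENCES

[1] A. Abboud, A. Backurs and V. Vassilevska Williams, *If the current clique algorithms are optimal, so is Valiant's parser*, SIAM J. Comput. 47 (2018), 2527–2555.

[2] J. Alman, J. Nogler and V. Vassilevska Williams, *Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications*, arXiv:2612.46974.

[3] J. Alman and V. Vassilevska Williams, *Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs*, arXiv:2610.06783.

[4] F. A. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Nat. Acad. Sci. USA 32 (1946), 331–332.

[5] K. Bringmann, P. Gawrychowski, S. Mozes and O. Weimann, *Tree edit distance cannot be computed in strongly subcubic time (unless APSP can)*, ACM Trans. Algorithms 16 (2020).

[6] R. Bruno, R. De Prisco and U. Vaccaro, *Old and new results on alphabetic codes*, arXiv:2504.05959.

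[7] S. B. Gashkov and I. S. Sergeev, *A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials*, Sbornik: Mathematics 203 (2012), 1411–1447.

[8] L. Gotlieb, *Optimal multi-way search trees*, SIAM J. Comput. 10 (1981), 422–433.

[9] L. Gotlieb and D. Wood, *The construction of optimal multiway search trees and the monotonicity principle*, Internat. J. Comput. Math. 9 (1981), 17–24.

[10] A. Itai, *Optimal alphabetic trees*, SIAM J. Comput. 5 (1976), 9–18.

[11] S. Jukna, *Tropical complexity, Sidon sets, and dynamic programming*, SIAM J. Discrete Math. 30 (2016), 2064–2085.

[12] D. E. Knuth, *Optimum binary search trees*, Acta Informatica 1 (1971), 14–25.

[13] J. D. Morgenthaler and T. C. Hu, *Optimal alphabetic ternary trees*, arXiv:1402.3036.

[14] J. Nešetřil and S. Poljak, *On the complexity of the subgraph problem*, Comment. Math. Univ. Carolinae 26 (1985), 415–419.

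[15] V. K. Vaishnavi, H. P. Kriegel and D. Wood, *Optimum multiway search trees*, Acta Informatica 14 (1980), 119–133.

[16] L. G. Valiant, *General context-free recognition in less than cubic time*, J. Comput. System Sci. 10 (1975), 308–315.

[17] F. F. Yao, *Efficient dynamic programming using quadrangle inequalities*, Proc. 12th ACM Symposium on Theory of Computing, 1980, 429–435; Xerox PARC Report CSL-80-4.

[18] S. Zakov, D. Tsur and M. Ziv-Ukelson, *Reducing the worst case running times of a family of RNA and CFG problems, using Valiant's approach*, Algorithms for Molecular Biology 6 (2011), Article 20.
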